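# RECURSIVE ESTIMATION FROM INCOMPLETE DATA WITH SINGULAR INFORMATION: A LIMIT LAW FOR THE FITTED DENSITY IN ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Titterington's recursion with gain $1/k$ is asymptotically Normal at the root-$n$ rate if more than half of the complete-data information is observed. With slower gains it is enough that the observed-data information matrix be nonsingular. We remove the condition on the information altogether, in any finite dimension, for correctly specified analytic models that satisfy local moment conditions.

Let the gain $\gamma_k$ be proportional to $k^{-\alpha}$, $0<\alpha\le\frac12$. On the event that the iterates remain in a compact set and approach the set of true parameters, the error in the fitted density, divided by $\gamma_n^{1/2}$, is asymptotically mixed Normal. Its covariance is obtained from the complete-data information, whatever the singularity. The same holds whenever $2\alpha\beta<1$, where $\beta\in[\frac12,1)$ is a Łojasiewicz exponent of the model. Examples show that neither range of $\alpha$ can be enlarged in general.

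AMS (MOS) Subject Classifications: 62L20, 62F12, 62L12, 60F05.

Key Words: Incomplete data, recursive estimation, singular information, overfitted mixtures, Łojasiewicz inequality, stochastic approximation.

## SIGNIFICANCE AND EXPLANATION

When part of each observation is missing, the data may carry no first-order information about some of the parameters. This happens if a mixture is given too many components or a latent class model too many classes. Maximum likelihood estimates then have nonstandard distributions, which have to be worked out separately for each kind of degeneracy.

We show that a familiar one-pass procedure behaves more simply. Suppose that the model is correct and analytic, that suitable moments exist, that the steps shrink slowly enough, and that the procedure finds the true distribution. Then the fitted distribution has approximately Normal errors, and standard errors can be computed from the information that complete data would have supplied. The user need not know whether the model is degenerate. The price is a rate of convergence slower than root-$n$.

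## 1. INTRODUCTION

Let $y_1,y_2,\ldots$ be independent incomplete observations from a model $g(y|\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^s$. Write $S(y,\theta)$ for the score, $I(\theta)$ for the Fisher information in one observation, and $I_c(\theta)$ for the information in its complete version. Since $I_c$ is usually much easier to handle than $I$, Titterington (1982, 1984) proposed the recursion

$$\theta_{k+1}=\theta_k+\gamma_k I_c(\theta_k)^{-1}S(y_{k+1},\theta_k). \tag{1}$$

His Theorem 1, drawn from Sacks (1958) and Fabian (1968), concerns $s=1$ and $\gamma_k=1/k$. It gives asymptotic Normality provided that $2I>I_c$ at the true value. When that inequality fails he turns to slower gains, for which he requires $I>0$.

The modern form of the latter result follows from Pelletier (1998) and is given, for the online EM algorithm, by Cappé and Moulines (2009). Suppose that $\gamma_k\propto k^{-\alpha}$, $\frac12<\alpha<1$, and that $I(\theta_*)$ is nonsingular at the true value $\theta_*$. Then, on the event of convergence to $\theta_*$,

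$$\gamma_n^{-1/2}(\theta_n-\theta_*)\to N\big(0,\tfrac12 I_c(\theta_*)^{-1}\big). \tag{2}$$

Averaging the iterates then restores efficiency (Polyak and Juditsky, 1992). The sharper error bounds of Li et al (2022) and Sheshukova et al (2024), for related procedures, also assume nondegenerate curvature. This assumption fails in some of the commonest incomplete-data problems.

**Example 1.1. A redundant component.** Fit a mixture of two Normals, with all five parameters unknown, to data from a single Normal. The true parameters form a curve, along which the mixing weight varies. On this curve $I$ has rank two, although $I_c$ is nonsingular. Thus $I$ vanishes in two directions besides that of the curve.

Less is known about such cases. Dereich and Kassing (2023) prove central limit theorems when the minimizers form a manifold and the curvature transverse to it is nondegenerate, which excludes Example 1.1. For general analytic objectives, Tadić (2015) and Weissmann et al (2024) obtain convergence and upper bounds on its rate, but no limit law. For maximum likelihood, the limit depends on the geometry of the singularity and is typically not Normal; see Rotnitzky et al (2000), Drton (2009) and Watanabe (2009).

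We shall show that (2), restated as an assertion about the fitted density, needs no condition on $I$. The true parameters need not form a manifold, and the rank of $I$ may vary among them.

The closest work in method concerns least squares with artificial label noise and a constant step. Blanc et al (2020) split the iterate into a slow part and an Ornstein–Uhlenbeck fluctuation. Damian et al (2021) do so under a Łojasiewicz inequality, to show that the iterates approach stationary points of a penalized loss. We borrow this splitting. To obtain a limit law from it, we prove that the slow part contributes $o(\gamma_n^{1/2})$ to the error in the fitted density, over a sharp range of gains.

## 2. THE RECURSION AND ITS LIMIT LAW

Suppose that the observations have distribution $G$, with a density $g_*$ belonging to the model, and put
$$\Theta_*=\{\theta\in\Theta: g(\cdot|\theta)=g_*\text{ a.e.}\}.$$
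Let $H=L^2(G)$, with norm $\|\cdot\|$, and define

$$\rho_\theta=\frac{g(\cdot|\theta)}{g_*},\qquad v_\theta=\rho_\theta-1,\qquad W(\theta)=\tfrac12\|v_\theta\|^2,\qquad K(\theta)=-\int\log\rho_\theta\,dG .$$

Thus $v_\theta$ is the relative error in the density, $2W$ is the chi-squared divergence, and $K$ is the Kullback–Leibler divergence. We use three conditions.

**(C1) Moments.** The density $g(y|\theta)$ is positive and twice continuously differentiable in $\theta$. For each $\theta_*\in\Theta_*$ and $p<\infty$, there is a neighbourhood of $\theta_*$ on which $\rho_\theta$, $1/\rho_\theta$ and the first two derivatives of $\log g(\cdot|\theta)$ are bounded in $L^p(G)$.

**(C2) Complete-data information.** The matrix $I_c(\theta)$ is positive definite and locally Lipschitz in $\theta$. The usual inequality $I\le I_c$ holds on $\Theta_*$.

**(C3) Gradient inequality.** For each $\theta_*\in\Theta_*$ there are $c>0$ and $\beta\in(\frac12,1)$ such that

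$$|\nabla W(\theta)|\ge c\,W(\theta)^\beta\quad\text{for all $\theta$ near }\theta_*. \tag{3}$$

By the gradient inequality of Łojasiewicz (1965), (C3) holds whenever $W$ is real analytic near $\Theta_*$. We then call the model *analytic*. Working with an analytic substitute for $K$ is a device familiar from Watanabe (2009).

Let $\beta(\theta_*)\in[\frac12,1)$ be the infimum of the exponents allowed in (C3). This function is upper semicontinuous on $\Theta_*$. At a point where $I$ is nonsingular, (3) already follows from (C1), and $\beta(\theta_*)=\frac12$.

We take $\gamma_k=\gamma_1k^{-\alpha}$, with $\gamma_1>0$ and $0<\alpha<1$, and start (1) from a fixed point at any index $k\ge1$. Let $\mathcal F_k=\sigma(y_1,\ldots,y_k)$. If the right side of (1) falls outside $\Theta$, then $\theta_{k+1}$ may be any $\mathcal F_{k+1}$-measurable point of $\Theta$; we call this a *restart*. Define two events:

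- $\Omega_*$: the sequence $(\theta_k)$ stays in some compact subset of $\Theta$, and all its limit points lie in $\Theta_*$.
- $\Omega_\alpha$: in addition, $2\alpha\beta(\theta_*)<1$ at every limit point $\theta_*$.

In particular, $\Omega_\alpha=\Omega_*$ whenever $\alpha\le\frac12$.

Define $J_\theta:\mathbb R^s\to H$ by $J_\theta a=a^T\nabla\rho_\theta$, and let

$$Z_\theta=J_\theta U,\qquad U\sim N\big(0,\tfrac12I_c(\theta)^{-1}\big).$$

On $\Theta_*$ this is the Gaussian element $U^TS(\cdot,\theta)$ of $H$. The objects $v_\theta$ and $J_\theta$ are needed only near $\Theta_*$, and may be set to zero where they are not square integrable.

**Theorem 1.** *Assume (C1)–(C3). Let $\Phi:H\times\mathbb R^s\to\mathbb R$ be bounded and Lipschitz, and put $\bar\Phi(\theta)=E\Phi(Z_\theta,\theta)$. For every event $B\subset\Omega_\alpha$ determined by the observations,*

$$E\Big[1_B\big\{\Phi(\gamma_n^{-1/2}v_{\theta_n},\theta_n)-\bar\Phi(\theta_n)\big\}\Big]\to0. \tag{4}$$

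*Moreover, $K(\theta_n)=\frac12\|v_{\theta_n}\|^2+o(\gamma_n)$ almost surely on $\Omega_\alpha$.*

The form of (4) allows for the possibility that $\theta_n$ keeps moving along $\Theta_*$. The following consequences are more convenient to use.

**Corollary.** *Let $B$ be as in Theorem 1, with $P(B)>0$. The following hold conditionally on $B$.*

*(i) For $u\in H$, let $T(\theta)=\int u\rho_\theta\,dG$ and $\sigma^2(\theta)=\nabla T(\theta)^TI_c(\theta)^{-1}\nabla T(\theta)$. If $\liminf\sigma(\theta_n)>0$ on $B$, then*

$$\frac{T(\theta_n)-\int u\,dG}{\sigma(\theta_n)\sqrt{\gamma_n/2}}\to N(0,1)\quad\text{in distribution.}$$

*(ii) For $x>0$, $\ \limsup P\{4K(\theta_n)/\gamma_n\ge x\mid B\}\le P(\chi_s^2\ge x)$.*

*(iii) If the law of $Z_\theta$ is the same for all $\theta\in\Theta_*$, then $\gamma_n^{-1/2}v_{\theta_n}$ converges to that law in $H$.*

Part (i) says that a fitted mean or probability has the standard error it would have in a complete sample of size $2/\gamma_n$.

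The next theorem gives almost sure rates, and conditions under which the events above have positive probability.

**Theorem 2.** *Assume (C1)–(C3).*

*(a) Almost surely on $\Omega_*$, if $\beta\in(\frac12,1)$ exceeds $\beta(\theta_*)$ at every limit point, then for every $\epsilon>0$*

$$K(\theta_n)=O\big(n^{-\alpha+\epsilon}+n^{-(1-\alpha)/(2\beta-1)+\epsilon}\big). \tag{5}$$

*(b) Let $\alpha>\frac12$. Then $\theta_n$ converges almost surely on $\Omega_*$. Also, for each $\theta_*\in\Theta_*$ and $\epsilon>0$ there are a neighbourhood $V$ of $\theta_*$ and a constant $C$ such that, for large $m$, on $\{\theta_m\in V\}$,*
$$P(\theta_n\text{ converges to a point of $\Theta_*$ within $\epsilon$ of }\theta_*\mid\mathcal F_m)\ge1-C/m .$$

*(c) Let $\alpha\in(0,1)$, and let $\Lambda$ be a compact, relatively open subset of $\Theta_*$. There are a neighbourhood $V$ of $\Lambda$ and a constant $C$ such that, for large $m$, on $\{\theta_m\in V\}$,*
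$$P(\operatorname{dist}(\theta_n,\Lambda)\to0\mid\mathcal F_m)\ge1-C/m .$$

For $\alpha>\frac12$, therefore, (4) is stable convergence on $\Omega_\alpha$ to the mixed Normal element $Z_{\theta_\infty}$, where $\theta_\infty=\lim\theta_n$. For every $\theta_*$ the interval $\frac12<\alpha<1/\{2\beta(\theta_*)\}$ is nonempty. For such $\alpha$, a recursion started near $\theta_*$ at a large index has $P(\Omega_\alpha)$ close to one.

With $\alpha=1/(2\beta)$, the bound (5) is $n^{-1/(2\beta)+\epsilon}$. The rate given by Weissmann et al (2024) for an objective with exponent $\beta$ is the slower $n^{-1/(4\beta-1)+\epsilon}$. They allow general noise, whereas we exploit the fact that the noise is a score.

The proofs are in Section 4.

## 3. SOME EXAMPLES

**Example 3.1. Categorical data.** Suppose that $y$ takes finitely many values, whose probabilities are positive analytic functions of $\theta$. Then (C1) is immediate and $W$ is analytic, so only (C2) remains to be checked. This covers interior parameter values in latent class models with any number of classes, and in multinomial models with nonignorable nonresponse. No identifiability is needed.

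**Example 3.2. Normal mixtures with too many components.** Let
$$g(y|\theta)=\sum_{j=1}^d\pi_j\,p(y|\mu_j,\phi_j),$$
where $p$ is the Normal density with mean $\mu_j$ and variance $\phi_j$. All the parameters are unknown, and $\pi_j,\phi_j>0$. Suppose that $g_*$ has $d_*\le d$ distinct components. Finite Normal mixtures are identifiable (Teicher, 1963), so $\Theta_*$ consists of all ways of splitting the true components into $d$ pieces.

Near a point of $\Theta_*$, every fitted component is close to a true one and conversely. Hence, for any $\epsilon>0$, both $\rho_\theta$ and $1/\rho_\theta$ are at most $Ce^{\epsilon y^2}$ on a small enough neighbourhood. The derivatives of $\log g$ are bounded by polynomials in $y$. This gives (C1). The bound on $|\rho_\theta|$ also holds on a complex neighbourhood, so $W$ is analytic. The matrix $I_c$ has a multinomial block and further diagonal entries $\pi_j/\phi_j$ and $\pi_j/(2\phi_j^2)$, so (C2) holds.

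For $u\in H$, let $u_j=\int u(y)p(y|\mu_j,\phi_j)\,dy$. On $\Theta_*$,

$$2\operatorname{var}\langle u,Z_\theta\rangle=\sum_j\pi_ju_j^2-\Big(\sum_j\pi_ju_j\Big)^2+\sum_j\pi_j\Big\{\phi_j\Big(\frac{\partial u_j}{\partial\mu_j}\Big)^2+2\phi_j^2\Big(\frac{\partial u_j}{\partial\phi_j}\Big)^2\Big\}.$$

Splitting a component leaves the right side unchanged. By part (iii) of the Corollary, conditionally on $\Omega_\alpha$, the fitted density has a Normal limit law *which does not depend on the number of redundant components*. If $d_*=1$, as in Example 1.1, then $4K(\theta_n)/\gamma_n\to\chi^2_2$ for every $d$.

**Example 3.3. Sharpness of the range of gains.** Fix an integer $\ell\ge2$. A complete observation consists of independent $N(\theta,1)$ and $N(\theta^\ell,1)$ variables, of which only the second is seen. Let the true value be $0$. Then

$$S=\ell\theta^{\ell-1}(y-\theta^\ell),\qquad I_c=1+\ell^2\theta^{2\ell-2},\qquad K=\tfrac12\theta^{2\ell},\qquad W=\tfrac12\big(e^{\theta^{2\ell}}-1\big).$$

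Conditions (C1)–(C3) hold, with $\beta(0)=1-1/(2\ell)$. Since $Z_0=0$, assertion (4) here says that $K(\theta_n)/\gamma_n\to0$ in probability.

Take $\frac12<\alpha\le1$ and a nonzero starting value, so that almost surely no iterate is zero. We have

$$E(\theta_{k+1}^2|\mathcal F_k)\le\theta_k^2-2\gamma_k\ell\theta_k^{2\ell}/I_c(\theta_k)+\gamma_k^2(1+\theta_k^2).$$

By the almost-supermartingale theorem of Robbins and Siegmund (1971), $\theta_k^2$ converges and the negative terms are summable. Hence $\theta_k\to0$ almost surely.

Put $X_k=\theta_k^{-(2\ell-2)}$. Taylor expansion gives, for large $k$,

$$X_{k+1}=(1+\epsilon_k)X_k+\frac{2\ell(\ell-1)\gamma_k}{I_c(\theta_k)},\qquad
\epsilon_k=-\frac{2\ell(\ell-1)\gamma_k\theta_k^{\ell-2}}{I_c(\theta_k)}\,y_{k+1}+O\{\gamma_k^2(1+y_{k+1}^2)\}.$$

Since $\sum\gamma_k^2<\infty$, both $\sum\epsilon_k$ and $\sum\epsilon_k^2$ converge almost surely. The tail products of the factors $1+\epsilon_k$ therefore tend to one. It follows that $X_n\sim2\ell(\ell-1)\sum_{k<n}\gamma_k$, and so

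$$K(\theta_n)\sim\tfrac12\Big\{2\ell(\ell-1)\sum_{k<n}\gamma_k\Big\}^{-\ell/(\ell-1)}. \tag{6}$$

Thus $K(\theta_n)/\gamma_n\to0$ precisely when $\alpha<\ell/(2\ell-1)$, that is, when $2\alpha\beta(0)<1$. This threshold decreases to $\frac12$ as $\ell\to\infty$, so no $\alpha>\frac12$ gives (4) on $\Omega_*$ for all analytic models. With the gain $1/k$, the error decreases only as a power of $\log n$.

## 4. A CONNECTION WITH NOISE-FREE DESCENT

We show that $\theta_k$ stays within about $\gamma_k^{1/2}$ of a sequence that descends $W$ with very small errors. This is possible because, on $\Theta_*$, the covariance of the score equals the Hessian of $W$. A direction with little restoring force therefore receives little noise.

### Preliminary estimates

Fix a compact set $\Lambda\subset\Theta_*$, a number $\beta\in(\frac12,1)$ exceeding $\beta(\cdot)$ on $\Lambda$, and $\delta\in(0,(1-\beta)/3)$. Let $N_r$ be the closed $r$-neighbourhood of $\Lambda$. Choose $r_0$ so that $N_{2r_0}\subset\Theta$ and, on $N_{2r_0}$,

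- $W\le1$ and (3) holds with exponent $\beta$;
- the moments in (C1) are bounded up to the finite order used below, which depends only on $\alpha$ and $\delta$.

Constants $c,C$ may depend on these choices, but not on the indices or on a smaller radius $r$. Write

$$M=I_c^{-1},\qquad Q(\theta)=J_\theta^*J_\theta,\qquad A=MQ,\qquad F=M\nabla W,\qquad \bar S(\theta)=\int S(\cdot,\theta)\,dG .$$

On $\Theta_*$ we have $Q=I$. The matrix $A(\theta)$ is self-adjoint and nonnegative for the norm $|x|_\theta=\{x^TI_c(\theta)x\}^{1/2}$.

Let $\theta,\theta'\in N_{r_0}$ and $d=\theta'-\theta$. By (C1), $\nabla\rho_\theta$ and $\nabla^2\rho_\theta$ have bounded moments. Taylor's formula and Minkowski's inequality give

$$\|v_{\theta'}-v_\theta-J_\theta d\|\le C|d|^2,\qquad \|J_{\theta'}-J_\theta\|\le C|d| . \tag{7}$$

Hence $\nabla W=J_\theta^*v_\theta$, the functions $W^{1/2}$, $\nabla W$ and $A$ are Lipschitz, and

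$$|F(\theta)|\le CW(\theta)^{1/2},\qquad |F(\theta')-F(\theta)-A(\theta)d|\le C\{W(\theta)^{1/2}|d|+|d|^2\}. \tag{8}$$

If $X$ has bounded moments of high enough order, Hölder's inequality yields

$$\int|X|v_\theta^2\,dG\le\big\||X||v_\theta|^{2\delta}\big\|_{L^{1/\delta}}\,\|v_\theta\|^{2-2\delta}\le CW(\theta)^{1-\delta}. \tag{9}$$

Now $S=\nabla\rho-Sv$ and $\int\nabla\rho\,dG=0$, so $\bar S=-\nabla W+\int Sv^2\,dG$. Also $K=\int\{v-\log(1+v)\}\,dG\le\int v^2/\rho\,dG$. Therefore

$$|M\bar S+F|\le CW^{1-\delta},\qquad K\le CW^{1-\delta}, \tag{10}$$

$$\int|M(\theta')S(\cdot,\theta')-M(\theta)\nabla\rho_\theta|^2\,dG\le C\{|d|^2+W(\theta')^{1-\delta}\}. \tag{11}$$

Finally, put

$$q=\frac{1-3\delta}{\beta}>1,\qquad w_m=W(\theta_m)+\gamma_m,\qquad t(m,k)=\sum_{j=m}^{k-1}\gamma_j ,$$

and let $\xi_k=M(\theta_k)\{S(y_{k+1},\theta_k)-\bar S(\theta_k)\}$ be the noise in (1).

**Theorem 3.** *There are $r\in(0,r_0/2]$ and events $E_m$, with $P(E_m^c|\mathcal F_m)\le Cm^{-2}$, such that the following holds on $E_m$ for all large $m$. Suppose that $m<k\le2m$ and $\theta_m,\ldots,\theta_{k-1}\in N_r$, and put $t=t(m,k)$. Then none of these steps involves a restart, $\theta_k\in N_{r_0}$, and there is a point $\psi\in N_{r_0}$ with*

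$$|\theta_k-\psi|\le\gamma_m^{1/2-\delta},\qquad W(\psi)\le\min\big\{w_m,\ C(w_m^q+t^{-1/(2\beta-1)})\big\}. \tag{12}$$

*Furthermore,*

$$|\theta_k-\theta_m|\le C\{(tw_m)^{1/2}+tw_m^{1-3\delta}\}+\gamma_m^{1/2-\delta}. \tag{13}$$

**Proof.** Condition on $\mathcal F_m$. There is nothing to prove unless $\theta_m\in N_r$. Write

$$\gamma=\gamma_m,\qquad w=w_m,\qquad \zeta=\gamma^{1/2-\delta}\le w^{1/2-\delta},\qquad \nu=w^{1/2-2\delta}.$$

By taking $r$ small and $m$ large, we may make $w$ as small as we wish. Divide $[m,2m]$ into consecutive blocks $[l,l']$ with $1/\nu\le t(l,l')\le2/\nu$, except that the last block may be shorter.

Starting from $z_m=0$ and $\psi_m=\theta_m$, define

$$z_{k+1}=\{1-\gamma_k(A(\hat\psi_k)+\nu)\}z_k+\gamma_k\xi_k, \tag{14}$$

$$\psi_{k+1}=\psi_k+\gamma_k\{M(\theta_k)\bar S(\theta_k)+(A(\hat\psi_k)+\nu)z_k\}.$$

Here $\hat\psi$ is a forecast of $\psi$, made afresh in each block by

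$$\hat\psi_l=\psi_l,\qquad \hat\psi_{k+1}=\hat\psi_k-\gamma_kF(\hat\psi_k)\quad(l\le k<l').$$

Its purpose is to make all the matrices in (14), throughout a block, measurable at the start of that block.

Let $\tau$ be the smaller of $2m$ and the first $k\ge m$ at which one of the following fails:

$$\theta_k\in N_r,\qquad W(\psi_k)\le w,\qquad|\psi_k-\hat\psi_k|\le\nu,\qquad|z_k|\le\zeta . \tag{15}$$

We use the recursions only up to time $\tau$. By induction, for $k\le\tau$ the sum $\psi_k+z_k$ is the value proposed by (1). If $|z_k|\le\zeta$, this value is within $2\zeta+C\gamma$ of $\theta_{k-1}$, so it lies in $N_{r_0}$ and equals $\theta_k$. We shall show that, outside an event of probability $Cm^{-2}$, the last three conditions in (15) still hold at time $\tau$.

*Step 1: descent.* For $k<\tau$, write $\psi_{k+1}=\psi_k-\gamma_k\{F(\psi_k)+b_k\}$, where

$$b_k=-(M\bar S+F)(\theta_k)+\{F(\theta_k)-F(\psi_k)-A(\hat\psi_k)z_k\}-\nu z_k .$$

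By (15), $W(\theta_k)\le Cw^{1-2\delta}$. Hence (8) and (10) give

$$|b_k|\le C(w^{1-3\delta}+w^{1/2}\zeta+\zeta^2+\nu\zeta)\le Cw^{1-3\delta}. \tag{16}$$

Since $\nabla W$ is Lipschitz and $M$ is uniformly positive definite,

$$W(\psi_{k+1})\le W(\psi_k)-c\gamma_k|\nabla W(\psi_k)|^2+C\gamma_kw^{2\beta q}. \tag{17}$$

Take $C_1$ large. If $W(\psi_k)\ge C_1w^q$, then (3) shows that $W$ decreases by at least $c\gamma_kW(\psi_k)^{2\beta}$. By convexity, $W^{1-2\beta}$ then increases by at least $c(2\beta-1)\gamma_k$. If instead $W(\psi_k)<C_1w^q$, then $W(\psi_{k+1})\le C_2w^q$, and $W$ never exceeds $C_2w^q$ afterwards. As $C_2w^q\le w$, the second inequality in (12) holds with $\psi=\psi_k$ for all $m<k\le\tau$.

Summing (17) gives $\sum_{j=m}^{k-1}\gamma_j|\nabla W(\psi_j)|^2\le C(w+tw^{2-6\delta})$. By (16) and the Cauchy–Schwarz inequality,

$$|\psi_k-\psi_m|\le C\{(tw)^{1/2}+tw^{1-3\delta}\}\qquad(k\le\tau). \tag{18}$$

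*Step 2: accuracy of the forecast.* Consider a block with $l<\tau$. The forecast satisfies (17) without the last term, so $W(\hat\psi_k)\le w$ and its steps are at most $C\gamma_kw^{1/2}$. It travels at most $Cw^{1/2}/\nu=Cw^{2\delta}$, and so remains in $N_{r_0}$ for the whole block. By (C2),

$$|x|_{\hat\psi_{k+1}}\le(1+C\gamma_kw^{1/2})|x|_{\hat\psi_k}. \tag{19}$$

Let $\Delta_k=\psi_k-\hat\psi_k$. For $k<\tau$, relations (8), (15) and (16) give

$$\Delta_{k+1}=\{1-\gamma_kA(\hat\psi_k)\}\Delta_k+\gamma_k\,O(\nu|\Delta_k|+w^{1-3\delta}).$$

The matrix in braces is a contraction for $|\cdot|_{\hat\psi_k}$. Since $\Delta_l=0$ and $t(l,l')\le2/\nu$, inequality (19) and Gronwall's lemma yield

$$|\Delta_k|\le Cw^{1-3\delta}/\nu=Cw^\delta\nu\le\nu\qquad(l\le k\le\min(l',\tau)).$$

*Step 3: the noise.* In the same block, let $\Pi_{j,k}$ be the product of the matrices in (14) that carries time $j$ to time $k$. It is $\mathcal F_l$-measurable. For $l<k\le l'$, put

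$$Y_k=\sum_{j=l}^{k-1}\gamma_j\Pi_{j+1,k}\,\xi_j1_{\{j<\tau\}},$$

so that $z_k=\Pi_{l,k}z_l+Y_k$ when $k\le\tau$. In blocks with $l\ge\tau$, put $Y_k=0$.

Fix $k$ and a unit vector $a$. Let $a_j=\Pi_{j,k}^Ta$, and let $M_j,Q_j$ denote $M,Q$ at $\hat\psi_j$. Then $a_j=(1-\gamma_jD_j)a_{j+1}$, where $D_j=Q_jM_j+\nu$. For the inner product $x^TM_jx'$, the matrix $D_j$ is self-adjoint, with $0\le\gamma_jD_j\le1$. Thus $(1-\gamma_jD_j)^2\le1-\gamma_jD_j$, which means that

$$a_j^TM_ja_j\le(1-\gamma_j\nu)\,a_{j+1}^TM_ja_{j+1}-\gamma_j\,a_{j+1}^TM_jQ_jM_ja_{j+1}.$$

Replacing $M_j$ by $M_{j+1}$ in the first term on the right costs at most $C\gamma_jw^{1/2}|a_{j+1}|^2$. Half of the damping term absorbs this, because $w^{1/2}=w^{2\delta}\nu$. Summing over $j$, we find that $|a_j|\le C$ and

$$\sum_{j=l}^{k-1}\gamma_j\big\{a_{j+1}^TM_jQ_jM_ja_{j+1}+\nu|a_{j+1}|^2\big\}\le C. \tag{20}$$

For $j<\tau$ we have $|\theta_j-\hat\psi_j|^2+W(\theta_j)^{1-\delta}\le C\nu$. Hence (11) gives

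$$E\{(a_{j+1}^T\xi_j)^2|\mathcal F_j\}\le2a_{j+1}^TM_jQ_jM_ja_{j+1}+C\nu|a_{j+1}|^2 .$$

By (20), the conditional variances of the terms of $a^TY_k$ sum to at most $C\gamma$.

For martingale differences $X_j$ whose conditional variances sum to $V$, and for $p\ge2$, Rosenthal's inequality states that
$$E\Big|\sum X_j\Big|^p\le C_p\Big(EV^{p/2}+\sum E|X_j|^p\Big)$$
(Hall and Heyde, 1980, Theorem 2.12). With $p\ge6/(\alpha\delta)$, it gives $E|Y_k|^p\le C(\gamma^{p/2}+m\gamma^p)\le C\gamma^{p/2}$.

Let $E_m$ be the event that $|Y_k|\le\gamma^{(1-\delta)/2}$ for all $m<k\le2m$. Markov's inequality gives
$$P(E_m^c|\mathcal F_m)\le Cm\gamma^{p\delta/2}\le Cm^{-2}.$$

*Step 4: conclusion.* By (19), for small $w$,
$$|\Pi_{l,k}x|_{\hat\psi_k}\le e^{-0.9\nu t(l,k)}|x|_{\psi_l}.$$
By Step 2, passing from the norm at $\hat\psi_k$ to that at $\psi_k$ costs a factor $1+C\nu$. So on $E_m$, for each block of full length completed by time $\tau$,

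$$|z_{l'}|_{\psi_{l'}}\le\tfrac12|z_l|_{\psi_l}+C\gamma^{(1-\delta)/2}.$$

It follows that $|z_k|\le C\gamma^{(1-\delta)/2}\le\zeta$ for all $k\le\tau$. On $E_m$, therefore, only the first condition in (15) can fail at time $\tau$. The hypotheses of the theorem then imply $k\le\tau$, and Step 1 gives (12) and (13). ∎

Since $W^{1/2}$ is Lipschitz, the point $\psi$ in (12) also satisfies

$$w_k\le C\{W(\psi)+\gamma_m^{1-2\delta}\}. \tag{21}$$

By the Borel–Cantelli lemma, $E_m$ occurs for all large $m$ almost surely. Also $P(\bigcap_{j\ge m}E_j|\mathcal F_m)\ge1-C/m$.

Write $\Omega(\Lambda)=\{\operatorname{dist}(\theta_k,\Lambda)\to0\}$. For each $b$, the set $\{\theta\in\Theta_*:\beta(\theta)<b\}$ is relatively open in $\Theta_*$, which is closed in $\Theta$. It is therefore the union of an increasing sequence of compact sets that eventually contain each of its compact subsets. So it is enough to prove the assertions about $\Omega_*$ and $\Omega_\alpha$ on events $\Omega(\Lambda)$. In the case of $\Omega_\alpha$, we may choose $\beta$ with $2\alpha\beta<1$.

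### Proof of Theorem 2

(a) On $\Omega(\Lambda)$, apply (12) and (21) with $k=n$ and $m=\lceil n/2\rceil$. For large $n$,

$$w_n\le C(w_m^q+\omega_n),\qquad \omega_n=\gamma_n^{1-2\delta}+n^{-(1-\alpha)/(2\beta-1)}.$$

Since $w_m\to0$ and $\omega_m\le C\omega_n$, eventually $w_n/\omega_n\le\frac12w_m/\omega_m+C$. Hence

$$w_n=O(\omega_n)\quad\text{almost surely on }\Omega(\Lambda). \tag{22}$$

As $\delta$ may be arbitrarily small, (5) follows from (10).

(b) Choose $\kappa$ with $\max\{2\beta-1,(1-\alpha)/\alpha\}<\kappa<1$. Then take $\delta$ so small that
$$\kappa<1-3\delta,\qquad e:=(1-\alpha)/\kappa<\alpha(1-3\delta).$$
Work on $\bigcap_{j\ge m}E_j$, up to and including the first exit from $N_r$ after time $m$. Let $m_0=m$. Let $m_{i+1}$ be the smaller of $2m_i$ and the first $k$ with $t(m_i,k)\ge w_{m_i}^{-\kappa}$. Then $t(m_i,m_{i+1})\le2w_{m_i}^{-\kappa}$, so (13) gives, for a fixed $h>0$,

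$$|\theta_k-\theta_{m_i}|\le Cw_{m_i}^h\qquad(m_i\le k\le m_{i+1}).$$

There are two cases.

- If $m_{i+1}<2m_i$, then $w_{m_i}^{-\kappa}\le Cm_i^{1-\alpha}$, and so $w_{m_i}\ge cm_i^{-e}\ge\gamma_{m_i}^{1-3\delta}$. By (12) and (21), after reducing $r$ if necessary,
$$w_{m_{i+1}}\le C\big(w_{m_i}^q+w_{m_i}^{\kappa/(2\beta-1)}+\gamma_{m_i}^{\delta}w_{m_i}\big)\le\tfrac12w_{m_i}.$$
- If $m_{i+1}=2m_i$, then $cm_i^{1-\alpha}\le2w_{m_i}^{-\kappa}$, and so $w_{m_i}\le Cm_i^{-e}$. By (12) and (21), also $w_{m_{i+1}}\le Cm_i^{-e}$.

The index doubles each time the second case occurs. Summing geometric series, we obtain

$$\sum_iw_{m_i}^h\le C(w_m^h+m^{-eh}).$$

On $\Omega(\Lambda)$ there is no exit when $m$ is large, so $(\theta_k)$ is a Cauchy sequence.

For the second assertion, take $\Lambda=\{\theta_*\}$. If $\theta_m$ is close to $\theta_*$ and $m$ is large, the last bound keeps the iterates within $\min(r,\epsilon)/2$ of $\theta_*$. So there is no exit, and the sequence converges. Its limit lies in $\Theta_*$ because $w_{m_i}\to0$.

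(c) Choose $r_0$ with $N_{r_0}\cap\Theta_*=\Lambda$, so that $W$ is bounded away from zero on $N_{r_0}\setminus N_r$. Take $r$ small and work on $\bigcap_{j\ge m}E_j$. Up to and including the first exit from $N_r$, (12) and (21) give, for $j=m,2m,4m,\ldots$,

$$w_{2j}\le\tfrac12w_j+C\omega_j,\qquad w_k\le C(w_j+\omega_j)\quad(j\le k\le2j).$$

If $w_m$ is small and $m$ is large, these bounds exclude an exit and imply $W(\theta_k)\to0$. ∎

### Proof of Theorem 1

Let $B\subset\Omega(\Lambda)$, with $2\alpha\beta<1$. This inequality allows us to choose $\eta\in(0,1)$ with

$$1+\eta<\min\Big\{\frac1\beta,\ \frac{1-\alpha}{\alpha(2\beta-1)}\Big\}.$$

Fix $\delta<\min\{\eta/8,\,1/28,\,(1-\beta)/3\}$ with $\alpha(1+4\delta)<1$. Define the compact sets

$$R_n=\{\theta\in N_r:\ |\theta-\psi|\le\gamma_n^{1/2-\delta}\text{ and }W(\psi)\le\gamma_n^{1+\eta}\text{ for some }\psi\in N_{r_0}\}.$$

Apply (22) and then (12), with $m=\lceil n/2\rceil$ and with a smaller number $\delta'$ in place of $\delta$. This gives a point $\psi$ within $C\gamma_n^{1/2-\delta'}$ of $\theta_n$ such that

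$$W(\psi)=O\big(\gamma_n^{(1-2\delta')(1-3\delta')/\beta}+n^{-(1-\alpha)/(2\beta-1)}\big).$$

For small $\delta'$ the right side is $o(\gamma_n^{1+\eta})$. Therefore, almost surely on $\Omega(\Lambda)$,

$$\theta_n\in R_n\text{ and there is no restart, for all large }n. \tag{23}$$

*The divergence.* Let $\theta\in R_n$, with associated point $\psi$. We have
$$|v-\log(1+v)-\tfrac12v^2|\le|v|^3\max(1,1/\rho),\qquad |v_\theta|^3\le4|v_\psi|^3+4|\rho_\theta-\rho_\psi|^3.$$
Hence (9) and (C1) give
$$|K(\theta)-W(\theta)|\le C\{W(\psi)^{1-\delta}+|\theta-\psi|^3\}=o(\gamma_n).$$
With (23), this proves the last assertion of the theorem.

*Linearization over a final stretch.* Now write

$$\gamma=\gamma_n,\qquad m=n-\lceil\gamma^{-1-4\delta}\rceil,\qquad L=t(m,n).$$

Then $m/n\to1$ and $L\sim\gamma^{-4\delta}$. Let $\tau$ be the first $k\ge m$ at which $\theta_k\notin R_k$, or at which $k>m$ and $\theta_k$ results from a restart. By (23), $P(B\cap\{\tau\le n\})\to0$.

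Condition on $\mathcal F_m$, with $\theta_m\in R_m$. All the estimates that follow are uniform in $\theta_m$. Choose an associated point $\psi$, put $x_k=\theta_k-\psi$, and let $A,M,J,\nabla\rho$ be evaluated at $\theta_m$.

For $k<\tau$ we have $W(\theta_k)\le C\gamma^{1-2\delta}$, and so $|\bar S(\theta_k)|\le C\gamma^{1/2-\delta}$. Bounding the drift and the martingale part of (1) separately gives

$$E(|x_k|^21_{\{k<\tau\}})\le C(\gamma^{1-2\delta}+L^2\gamma^{1-2\delta}+L\gamma)\le C\gamma^{1-10\delta}\qquad(m\le k\le n). \tag{24}$$

For $k<\tau$, write

$$M(\theta_k)S(y_{k+1},\theta_k)=-Ax_k+M\nabla\rho(y_{k+1})+d_k+\epsilon_k ,$$

where $d_k=M(\theta_k)\bar S(\theta_k)+Ax_k$, and $\epsilon_k=\xi_k-M\nabla\rho(y_{k+1})$ is a martingale difference. Apply (8) at $\psi$, together with (10) and (11). This gives

$$|d_k|\le C(\gamma^{(1+\eta)/2}+\gamma^{1-3\delta}+|x_k|^2),\qquad E(|\epsilon_k|^2|\mathcal F_k)\le C(\gamma^{1-3\delta}+|x_k|^2).$$

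Let $\pi_k(\lambda)=\prod_{j=k}^{n-1}(1-\gamma_j\lambda)$. The matrices $\pi_k(A)$ are uniformly bounded. On $\{\tau>n\}$,

$$x_n=\pi_m(A)x_m+U_n+\sum_{k=m}^{n-1}\gamma_k\pi_{k+1}(A)(d_k+\epsilon_k)1_{\{k<\tau\}},$$

where
$$U_n=\sum_{k=m}^{n-1}\gamma_k\pi_{k+1}(A)M\nabla\rho(y_{k+1}).$$

By (24), the sum involving $d_k+\epsilon_k$ has expected norm at most

$$C\{L\gamma^{(1+\eta)/2}+L\gamma^{1-10\delta}+(L\gamma)^{1/2}\gamma^{1/2-5\delta}\}=o(\gamma^{1/2}).$$

Take a basis $e_1,\ldots,e_s$, orthonormal for $I_c(\theta_m)$, with $Ae_i=\lambda_ie_i$. Then $M=\sum e_ie_i^T$, and the functions $f_i=Je_i$ are orthogonal in $H$, with $\|f_i\|^2=\lambda_i$. Since

$$\lambda_i\pi_m(\lambda_i)^2\le\lambda_ie^{-2\lambda_iL}\le1/L, \tag{25}$$

we have $\|J\pi_m(A)x_m\|^2\le C|x_m|^2/L=O(\gamma^{1+2\delta})$. Note that (25) needs no lower bound on $\lambda_i$.

By (7), $v_{\theta_n}=v_\psi+Jx_n+O(|x_n|^2+|x_m|^2)$ on $\{\tau>n\}$, and $\|v_\psi\|=o(\gamma^{1/2})$. Combining these estimates,

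$$E\big(\|v_{\theta_n}-JU_n\|1_{\{\tau>n\}}\,\big|\,\mathcal F_m\big)=o(\gamma^{1/2}). \tag{26}$$

*The Normal approximation.* We have $JU_n=\sum_iV_if_i$, where

$$V_i=\sum_{k=m}^{n-1}\gamma_k\pi_{k+1}(\lambda_i)f_i(y_{k+1}).$$

The $V_i$ are centred and uncorrelated. The identity $\pi_{k+1}^2-\pi_k^2=\gamma_k\lambda(2-\gamma_k\lambda)\pi_{k+1}^2$ gives

$$\operatorname{var}V_i=\tfrac12\gamma\{1-\pi_m(\lambda_i)^2\}\{1+o(1)\}.$$

The vector $\gamma^{-1/2}(V_1,\ldots,V_s)$ is a sum of independent terms whose fourth moments total at most $C(n-m)\gamma^2\to0$. Apply Lyapunov's theorem along subsequences on which the variances converge. It shows that the bounded Lipschitz distance from this vector to the centred Normal law with covariance $\operatorname{diag}[\frac12\{1-\pi_m(\lambda_i)^2\}]$ tends to zero uniformly.

Adding independent Normal variables raises each variance to $\frac12$. By (25), this changes the corresponding element of $H$ by at most $s/L$ in mean square. The resulting element has the law of $Z_{\theta_m}$. Hence, uniformly on $\{\theta_m\in R_m\}$,

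$$E\{\Phi(\gamma^{-1/2}JU_n,\theta_m)\mid\mathcal F_m\}=\bar\Phi(\theta_m)+o(1). \tag{27}$$

Martingale convergence gives $E|1_B-P(B|\mathcal F_m)|\to0$. So (27) implies

$$E\big[1_B1_{\{\theta_m\in R_m\}}\{\Phi(\gamma^{-1/2}JU_n,\theta_m)-\bar\Phi(\theta_m)\}\big]\to0 .$$

By (23), (24), (26) and the uniform continuity of $\bar\Phi$ on $N_{r_0}$, we may replace $JU_n$ by $v_{\theta_n}$, replace $\theta_m$ by $\theta_n$ inside the braces, and drop the second indicator. This is (4). ∎

### Proof of the Corollary

Up to an event of arbitrarily small probability, $B$ is contained in some $\Omega(\Lambda)$. Conditionally on $B$, therefore, every subsequence has a further subsequence along which $\theta_n$ converges in law to a random point $\vartheta\in\Theta_*$. Along it, (4) gives
$$(\gamma_n^{-1/2}v_{\theta_n},\theta_n)\to(Z_\vartheta,\vartheta)\quad\text{in law.}$$
This proves (iii).

For (i), note that $T(\theta)-\int u\,dG=\langle u,v_\theta\rangle$ and $\langle u,Z_\theta\rangle\sim N(0,\frac12\sigma^2(\theta))$. The hypothesis ensures that $\sigma(\vartheta)>0$ almost surely, so the continuous mapping theorem applies.

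For (ii), $4K(\theta_n)/\gamma_n\to2\|Z_\vartheta\|^2$ in law along the subsequence. Given $\vartheta$, the limit is distributed as $\sum\lambda_iX_i^2$, where the $X_i$ are independent standard Normal variables and the $\lambda_i$ are the eigenvalues of $I_c(\vartheta)^{-1}I(\vartheta)$. These lie in $[0,1]$ by (C2). ∎

## 5. DISCUSSION

For the fitted density, the conditions $2I>I_c$ and $I>0$ have been replaced by $2\alpha\beta<1$, which every analytic model satisfies when $\alpha\le\frac12$. At a point where $I$ is nonsingular, $J_{\theta_*}$ is injective, and Theorem 1 reduces to (2) for all $0<\alpha<1$. Apart from the chi-squared bound, the proofs use only the positivity and Lipschitz continuity of $I_c$. They therefore apply to other such weighting matrices, including the identity matrix of ordinary stochastic gradient ascent.

The results have several limitations.

- The rate is $\gamma_n^{1/2}$, and we claim no efficiency. Example 3.3 shows that (1) with gain $1/k$ cannot retain the root-$n$ rate in general.
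- Like (2), the limit law is conditional on the iterates finding the true distribution. Other stationary points, and escape to the boundary of $\Theta$, are not excluded.
- For $\alpha\le\frac12$, we have shown that $\Omega_*$ can have positive probability only when $\Theta_*$ has a compact isolated part. For $\alpha>\frac12$ no such restriction is needed.
- Correct specification is essential to the argument, because (20) controls the noise only through the agreement between the covariance of the score and the curvature of $W$.

It would be useful to know whether a recursion as cheap as (1) can estimate the density at the root-$n$ rate in every analytic model.
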